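# Technical Note: Conditionally Optimal Accuracy Exponents for Assortment Optimization under the Multinomial Logit Model with Nested Consideration Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the cost of accuracy in assortment optimization under the multinomial logit model with nested consideration sets. To earn a $1-\epsilon$ fraction of the optimal expected revenue, the scheme of Feldman and Topaloglu (2018) takes time proportional to $\epsilon^{-3}$ with a capacity constraint and $\epsilon^{-2}$ without one. We reduce these exponents to two and one, and we give matching conditional lower bounds. Any further constant reduction in either exponent, even at the price of an arbitrary polynomial in the input length, would have two consequences. For some $\delta>0$ and up to polynomial factors, it would solve Subset Sum with target $T$ in time $T^{1-\delta}$, and satisfiability of nondeterministic branching programs on $\nu$ variables in time $2^{(1-\delta)\nu}$. We also construct examples showing, with no complexity assumption, that the exponents two and one are necessary for the number of partial assortments kept by an algorithm that scans the products in order without looking ahead.

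## 1 Introduction

A fully polynomial time approximation scheme (FPTAS) is often taken to settle an NP-hard assortment problem. Its usefulness, however, depends on the exponent of $1/\epsilon$ in its running time. One more digit of guaranteed accuracy costs a factor of a thousand when the exponent is three, and a factor of ten when it is one. NP-hardness does not tell us which of these costs is inherent in a choice model.

In this paper, we address this question for the model of Feldman and Topaloglu (2018). There are $n$ ordered products. Each customer considers an initial segment of the order, such as the products within her budget, and makes a multinomial logit choice among the offered products in that segment. The firm picks an assortment to maximize expected revenue, possibly subject to a limit on space. Up to logarithmic factors, the FPTAS of Feldman and Topaloglu takes $O(n^4/\epsilon^3)$ operations with the space limit and $O(n^3/\epsilon^2)$ without it.

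**Main Contributions.** First, we give an FPTAS that takes $O(n^3/\epsilon^2)$ and $O(n^2/\epsilon)$ operations in the two cases, again up to logarithmic factors. The revenue from later customer types depends smoothly on two running sums. We show that each sum needs a grid of width only about $\sqrt{\epsilon/n}$.

Second, we show that neither exponent of $1/\epsilon$ can be reduced unless satisfiability of nondeterministic branching programs can be decided exponentially faster than by trying all assignments. The difficulty is that a tight reduction must store information in both running sums, and the ratios in the logit model make the two sums interfere. We build blocks of products and customer types that cancel this interference to any fixed order. The construction uses one no purchase weight for all types.

Third, the same construction gives an unconditional example. We exhibit about $\epsilon^{-2}$ capacitated instances, and about $\epsilon^{-1}$ uncapacitated ones, that differ only in their last few products and types. Each instance requires a different choice among the products they share.

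**Literature Review.** Rusmevichientong et al. (2014) and Désir et al. (2022) give hardness results and approximation methods for mixtures of multinomial logit models. Approximation schemes for general mixtures are exponential in the number of customer types. For nested consideration sets, the bounds of Feldman and Topaloglu (2018) are the best published ones that we know. Their NP-hardness proof has a revenue gap of order $T^{-2}$ for a partition instance with target $T$, so it supports an exponent of only $1/2$.

Our algorithm adapts the square root grids used to approximate convex bodies by Dudley (1974) and Agarwal et al. (2004). Our example is in the spirit of the lower bounds for restricted dynamic programs in Alekhnovich et al. (2011).

Abboud et al. (2019) derive lower bounds for Subset Sum and path problems from the Strong Exponential Time Hypothesis. We do not use that hypothesis, because recent preprints announce subexponential algorithms for 3-SAT (Anthropic 2026, OpenAI 2026). Following Abboud et al. (2016), we start from branching programs, whose size may far exceed their number of variables. We know of no algorithm that achieves the speedup in question for such programs, although none has been ruled out. Lemma 9, which connects them to a path problem, adapts the use of the construction of Behrend (1946) in Abboud et al. (2014, 2019).

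**Organization.** Section 2 states the problem and our results. Section 3 gives the FPTAS. Section 4 contains the main construction, and Section 5 derives both lower bounds from it. Section 6 concludes.

## 2 Assortment Problem and Main Results

Product $j\in\{1,\ldots,n\}$ has revenue $r_j>0$, preference weight $v_j>0$ and space consumption $c_j\ge0$. The no purchase weight is $v_0>0$ and the capacity is $C\ge 0$. Customer type $k$ arrives with probability $\lambda_k\ge0$ and considers products $1,\ldots,k$. All data are rational. For $x\in\{0,1\}^n$, let $S_k(x)=\sum_{j\le k}v_jx_j$ and $P_k(x)=\sum_{j\le k}r_jv_jx_j$. The problem is

$$
z^*=\max\Big\{\mathrm{Rev}(x):\sum_{j=1}^n c_jx_j\le C\Big\},\qquad
\mathrm{Rev}(x)=\sum_{k=1}^n\lambda_k\frac{P_k(x)}{v_0+S_k(x)}.\tag{1}
$$

An instance is *uncapacitated* if the constraint is redundant. A feasible $x$ is *$\epsilon$-optimal* if $\mathrm{Rev}(x)\ge(1-\epsilon)z^*$.

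For the algorithm, we scale the data so that $r_j,v_j\ge1$ for all products. Let
$$\Gamma=\log_2\big(2n\max_j r_jv_j\big)\,\log_2\big(2n\max_j v_j\big).$$
The notation $\tilde O$ hides powers of $\log(n\Gamma/\epsilon)$.

**Theorem 1** *For any $\epsilon\in(0,1)$, we can find an $\epsilon$-optimal assortment in $\tilde O(\Gamma n^3/\epsilon^2)$ arithmetic operations. For uncapacitated instances, $\tilde O(\Gamma n^2/\epsilon)$ operations suffice.*

Our conditional lower bound refers to two problems. In each, the input includes a directed acyclic multigraph with distinct source and sink nodes.

**Exact Path.** The arcs have nonnegative integer weights, and we are given a positive integer $T$. The question is whether some source–sink path has weight exactly $T$. Subset Sum is the special case of a chain with two parallel arcs per item.

**Branching Program Satisfiability.** Each arc carries at most one literal over $\nu$ Boolean variables. The question is whether some assignment makes all literals on some source–sink path true. By series and parallel composition, this problem includes satisfiability of arbitrary formulas built from AND, OR and NOT.

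We write $L$ for the input length of the problem under discussion. Dynamic programming solves the first problem in time $L^{O(1)}T$, and enumeration solves the second in time $L^{O(1)}2^\nu$.

**Theorem 2** *Assume that, for some $\delta\in(0,1)$, an $\epsilon$-optimal assortment can always be found in time $L^{O(1)}\epsilon^{-(2-\delta)}$, or can be found for uncapacitated instances in time $L^{O(1)}\epsilon^{-(1-\delta)}$. Then, for some $\delta'>0$, Exact Path is solvable in time $L^{O(1)}T^{1-\delta'}$ and Branching Program Satisfiability is solvable in time $L^{O(1)}2^{(1-\delta')\nu}$.*

The next theorem needs no complexity assumption. Its implicit constants depend only on $\delta$.

**Theorem 3** *Fix $\delta\in(0,1)$. For arbitrarily small $\epsilon>0$, there is a family of at least $\epsilon^{-(2-\delta)}$ instances with $n=O(\log(1/\epsilon))$ products and an index $j=n-O(1)$ with the following properties.*

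(a) *The instances share $n$, $v_0$, $C$ and $(r_i,v_i,c_i,\lambda_i)$ for all $i\le j$. Their optimal revenues are within a factor of two of each other.*

(b) *No vector in $\{0,1\}^j$ extends to an $\epsilon$-optimal assortment in two different instances.*

*The same statement holds for uncapacitated instances with $\epsilon^{-(1-\delta)}$ in place of $\epsilon^{-(2-\delta)}$.*

Consider a deterministic algorithm that scans the products in order, keeps a list of partial assortments chosen without seeing later data, and returns an extension of one of them. By Theorem 3, its list needs a separate entry for every instance in the family, even if it is told $z^*$ within a factor of two. Given such an estimate, our FPTAS is an algorithm of this kind. Its lists have size $O(\Gamma n^2/\epsilon^2)$, or $O(\Gamma n/\epsilon)$ in the uncapacitated case.

## 3 Fully Polynomial Time Approximation Scheme

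Fix a number $U>0$ and an integer $M\ge1$. For a *prefix* $x\in\{0,1\}^j$, let $R(x)$ be the sum of the first $j$ terms of the revenue in (1). If $x\ne0$, then its *cell* is the pair of integers $(a,b)$ for which
$$u(x)=\big(S_j(x)/2^a,\;P_j(x)/2^b\big)\in[1,2)^2.$$
There are at most $\Gamma$ cells. For each point $g$ of the grid $\{0,1/M,\ldots,3\}^2$, define the score
$$\mathrm{Sc}_g(x)=R(x)/U-\|u(x)-g\|^2.$$
In the next lemma, we show that this grid of width $1/M$ causes an error of order only $1/M^2$.

**Lemma 4** *Let $U\ge z^*$, let $x\ne0$ be a prefix, and let $(x,\xi)$ be a feasible assortment. There is a grid point $g$ with the following property. If a prefix $x'$ of the same length and cell as $x$ satisfies $\mathrm{Sc}_g(x')\ge \mathrm{Sc}_g(x)-1/M^2$, then*
$$\mathrm{Rev}(x',\xi)\ge \mathrm{Rev}(x,\xi)-2U/M^2.$$

*Proof.* Let $x$ have length $j$ and cell $(a,b)$. For $k>j$, let $f_k$ be term $k$ of $\mathrm{Rev}(x,\xi)$, and set
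$$\alpha_k=\frac{2^b}{P_k(x,\xi)},\qquad \beta_k=\frac{2^a}{v_0+S_k(x,\xi)},\qquad h=\frac1{2U}\sum_{k>j}f_k\,(-\beta_k,\alpha_k).$$
We have $\alpha_k,\beta_k\in(0,1]$ and $\sum_{k>j}f_k\le U$, so $u(x)+h\in[0,3]^2$. Let $g$ be a grid point nearest to $u(x)+h$. Then $\|u(x)+h-g\|^2\le1/(2M^2)$.

Put $\Delta=u(x')-u(x)\in(-1,1)^2$. Replacing $x$ with $x'$ multiplies $f_k$ by
$$\frac{1+\alpha_k\Delta_2}{1+\beta_k\Delta_1}\ge(1+\alpha_k\Delta_2)(1-\beta_k\Delta_1)\ge1+\alpha_k\Delta_2-\beta_k\Delta_1-\tfrac12\|\Delta\|^2.$$
The assumption on the scores gives
$$\frac{R(x')-R(x)}U\ge\|\Delta\|^2+2\Delta\cdot(u(x)-g)-\frac1{M^2}.$$
Adding the contributions of all types and completing the square, we get
$$\frac{\mathrm{Rev}(x',\xi)-\mathrm{Rev}(x,\xi)}U\ge\tfrac12\|\Delta\|^2+2\Delta\cdot(u(x)+h-g)-\frac1{M^2}\ge-\frac2{M^2}.\qquad\square$$

The lemma leads to the following algorithm.

**Step 0.** Start with a list containing the prefix of length zero.

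**Step 1.** Extend each prefix in the list by both decisions for the next product. Call the extensions that respect the capacity *candidates*.

**Step 2.** Form a new list containing the zero prefix. For each cell, grid point $g$ and threshold $\tau\in\{-8,-8+1/M^2,\ldots,1\}$, add a candidate of least space among those in the cell with $\mathrm{Sc}_g\ge\tau$, if there is one. In the uncapacitated case, instead add one candidate of largest score for each cell and grid point.

**Step 3.** If products remain, go to Step 1. Otherwise, return the best assortment in the list.

*Proof of Theorem 1.* Let $\underline z$ be the best revenue from a feasible assortment with at most one product. A product earns the most when offered alone, so $\underline z\le z^*\le n\underline z$. We may assume $\underline z>0$. Run the algorithm with $M=\lceil2\sqrt{n/\epsilon}\rceil$ and $U=2^i\underline z$ for $i=0,\ldots,\lceil\log_2n\rceil$, and keep the best output. In one run, $z^*\le U\le2z^*$, and all candidate scores lie in $[-8,1]$.

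Let $x^*$ be optimal. We claim that, after $j$ iterations of this run, the list has a prefix whose completion by $(x^*_{j+1},\ldots,x^*_n)$ is feasible and earns at least $z^*-2jU/M^2$. This is clear for $j=0$. Given such a prefix, extend it by $x^*_{j+1}$ to a candidate $x$. If $x=0$, then it is kept. Otherwise, take $g$ from Lemma 4 and the largest threshold not exceeding $\mathrm{Sc}_g(x)$. Step 2 keeps a prefix $x'$ that satisfies the assumption of the lemma and, in the capacitated case, uses no more space than $x$. The claim follows. The final loss is at most $2nU/M^2\le\epsilon z^*$.

Step 2 makes $O(\Gamma M^4)$ selections, or $O(\Gamma M^2)$ in the uncapacitated case. The number of candidates obeys the same bound. To make the selections quickly, note that $\mathrm{Sc}_g(x)+\|g\|^2$ is a linear function of the point
$$\big(u(x),\;R(x)/U-\|u(x)\|^2\big)\in\mathbb R^3.$$
Any $k$ points in $\mathbb R^3$ can be preprocessed in $O(k\log k)$ operations so that a maximizer of a given linear function is found in $O(\log k)$ operations (Preparata and Hong 1977, Kirkpatrick 1983). This handles the uncapacitated case.

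In the capacitated case, place the candidates of a cell at the leaves of a balanced binary tree in order of space, and preprocess the points below each node. Descending from the root finds the leftmost candidate with score at least $\tau$ using logarithmically many queries. The $n$ iterations therefore take $\tilde O(n\Gamma M^4)$ and $\tilde O(n\Gamma M^2)$ operations in the two cases. $\square$

All numbers in the algorithm have bit length polynomial in $L$ and $\log(1/\epsilon)$, so the exponents in Theorems 1 and 2 match. The proof also applies when the no purchase weight depends on the customer type.

## 4 Simulating Polynomial Rewards

In this section, we show that problem (1) can simulate a more flexible problem with almost no loss of precision.

**Running Sum Problem of Degree $e$.** There are $m\ge2$ items and a capacity $C\ge0$. Item $t$ has a space consumption $c_t\ge0$, a vector $a_t\in\mathbb Q^2$ and a polynomial $\pi_t(s,p)$. We require $\sum_t\|a_t\|_\infty\le1$. Each $\pi_t$ has total degree at most $e$, degree at most one in $p$, and rational coefficients of absolute value at most $4^e$. The problem is to maximize
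$$G(y)=\sum_{t=1}^m y_t\,\pi_t\Big(\sum_{l<t}y_la_l\Big)$$
over $y\in\{0,1\}^m$ with $\sum_tc_ty_t\le C$. Let $G^*$ be the optimal value.

**Proposition 5** *Fix an integer $e\ge1$ and $\alpha>0$. Given a running sum problem of degree $e$ and a positive integer $Q$, we can construct in polynomial time an instance of (1) and a number $\epsilon$ with $Q\le1/\epsilon\le m^{O(1)}Q^{1+\alpha}$. The products form $m$ blocks of constant size followed by one final product, and the following hold.*

(a) *Given any $\epsilon$-optimal assortment, let $y_t$ indicate whether it offers the last product of block $t$. Then $y$ is feasible and $G(y)>G^*-1/Q$.*

(b) *Replacing item $m$ leaves $n$, $\epsilon$, $v_0$, $C$ and the data of the first $m-1$ blocks unchanged. It changes $z^*$ by at most a factor of two.*

(c) *If the capacity in the running sum problem is redundant, then the instance is uncapacitated.*

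Fix an integer $d>e+1$ with $(e+1)/(d-e-1)\le\alpha$. Implicit constants in this section depend only on $d$ and $e$. Since $m\ge2$, constant factors can be absorbed in $m^{O(1)}$. We assign nonnegative *masses* to the customer types and normalize them to probabilities at the end.

**Blocks.** A block has $q=4d+4$ products. We index its products, and the types whose consideration sets end at them, by $i=1,\ldots,q$. Let $D=\sum_{i=1}^{q-1}3^{i-1}$. Define $\omega_i=3^{i-1}/D$ for $0<i<q$, with $\omega_0=\omega_q=0$, and let $\sigma_i=\omega_0+\cdots+\omega_i$. Product $i$ has preference weight $\omega_{i-1}+\omega_i$, so the offered weight in the block is
$$\sum_{i=1}^{q-1}\omega_i(x_i+x_{i+1})\in[0,2].$$
By uniqueness of ternary expansions, this weight equals one exactly when $x_i+x_{i+1}=1$ for all $i$. Otherwise, it differs from one by at least $1/D$.

Thus, only two subsets have weight one: the *odd pattern*, consisting of the odd products, and the *even pattern*, consisting of the even products. Type $i$ sees block weight $\sigma_i$ under the pattern containing product $i$, and $\sigma_{i-1}$ under the other pattern.

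**Base Instance.** Set $v_0=1$ and
$$\rho_t=\sum_{l=1}^t\frac1l,\qquad \kappa=\frac1{32D^2(m+2)^4},\qquad V=\frac m\kappa.$$
All products in block $t$ have revenue $\rho_t$, and the last type of block $t$ has mass $1/t$. The final product has weight $V$ and revenue $\rho_{m+1}$, and its type has mass $(m+1+V)/(m+1)$. All other masses are zero.

For $y\in\{0,1\}^m$, let $x(y)$ offer the final product, the even pattern in blocks with $y_t=1$, and the odd pattern in the remaining blocks. The next lemma shows that the base instance forces an assortment of this form. We defer the proof to Appendix A.

**Lemma 6** *In the base instance, all assortments $x(y)$ have the same revenue $Z\ge1/2$. Every other assortment has revenue at most $Z-3\kappa$.*

We will use the types inside a block to adjust the revenue difference between its two patterns. The next lemma lets us do so with nonnegative masses. Its proof, in Appendix B, is a standard sign change argument; see Karlin and Studden (1966). All Taylor coefficients below are taken at $s=0$.

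**Lemma 7** *Let $0<b_0<\cdots<b_k$ and $\phi_i(s)=\frac1{b_i+s}-\frac1{b_{i-1}+s}$. The $k\times k$ matrix whose column $i$ lists the first $k$ Taylor coefficients of $\phi_i$ is invertible. The entries in the last column of its inverse are nonzero and alternate in sign.*

We apply the lemma with $k\le2d$ and with points of the form $t+\sigma_i$, where $1\le t\le m$. These are rationals with numerators and denominators of size $O(m)$. By Cramer's rule, each nonzero entry of the inverse has absolute value between $m^{-O(1)}$ and $m^{O(1)}$.

*Proof of Proposition 5.* Let $I_0=\{1,\ldots,2d\}$ and $I_1=\{2d+3,\ldots,4d+2\}$. Write $f\equiv f'$ when the first $d$ Taylor coefficients of $f$ and $f'$ in $s$ agree. Scaling the last column of the inverse in Lemma 7 with $k=2d$, we obtain numbers $\mu_{ti}\in[m^{-O(1)},1]$ such that
$$\sum_{i\in I_\ell}(-1)^i\mu_{ti}\Big[\frac1{t+s+\sigma_i}-\frac1{t+s+\sigma_{i-1}}\Big]\equiv0,\qquad\ell=0,1.\tag{2}$$

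*The perturbation.* For parameters $0<\eta\le\gamma$, we make four changes in each block $t$.

1. Increase the value of $r_iv_i$ by $\gamma$ for products $i=2d+1$ and $i=2d+2$, keeping their weights fixed.
2. Give each type $i\in I_0\cup I_1$ mass $\gamma\mu_{ti}$.
3. Add $\eta a_t$ to the pair $(v_q,r_qv_q)$ of the last product.
4. For each even $i\in I_0\cup I_1$, transfer mass $\tau_{ti}$ from type $i-1$ to type $i$.

The transfers may have either sign. We will choose them with $|\tau_{ti}|\le\gamma\min_{i'}\mu_{ti'}$, so all masses remain nonnegative. The last product of block $t$ consumes space $c_t$, all other products consume none, and the capacity is $C$. Thus $x(y)$ is feasible exactly when $y$ is, and (c) holds.

Each weight, value of $r_iv_i$ and mass changes by at most $2\gamma$. These data have size $m^{O(1)}$, and the denominators in (1) are at least one. Hence, taking $\gamma=m^{-K_0}$ for a large constant $K_0$ keeps all weights and revenues positive and changes the revenue of every assortment by at most $\kappa$. By Lemma 6,
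$$|\mathrm{Rev}(x(y))-Z|\le\kappa\ \text{ for all }y,\qquad \mathrm{Rev}(x)\le Z-2\kappa\ \text{ for all other }x.\tag{3}$$

*The effect of switching one block.* Under $x(y)$, the denominator and numerator in (1) just before block $t$ are $t+s$ and $\bar P_t+p$, where
$$\bar P_t=\sum_{l<t}(\rho_l+\gamma),\qquad(s,p)=\eta\sum_{l<t}y_la_l.$$
Treating $s$ and $p$ as variables, let $F_t(s,p)$ be the change in revenue when block $t$ switches from odd to even while all later blocks are odd. We split this change into two parts.

The first part, $E_t(s,p)$, comes from the last type of block $t$ and all later types. In an odd block, types $i-1$ and $i$ see the same offered products whenever $i$ is even, and product $q$ is absent. Therefore, changes 3 and 4 in later blocks have no effect on $E_t$. Writing $a_t=(a_{t1},a_{t2})$, we see that $E_t$ is a sum of $O(m)$ terms
$$\lambda\Big[\frac{\bar P+p+\eta a_{t2}}{\bar W+s+\eta a_{t1}}-\frac{\bar P+p}{\bar W+s}\Big].\tag{4}$$
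Here $\bar W\ge2$, and the constants $\lambda,\bar P,\bar W$ have size $m^{O(1)}$ and do not depend on any item.

The second part comes from the types in $I_0\cup I_1$ of block $t$. Put $Y=\bar P_t+p-\rho_t(t+s)$. A type in $I_\ell$ that sees block weight $\sigma$ yields, per unit of mass,
$$\frac{\bar P_t+p+\rho_t\sigma+\ell\gamma}{t+s+\sigma}=\rho_t+\frac{Y+\ell\gamma}{t+s+\sigma}.$$
By (2), the contribution of the masses $\gamma\mu_{ti}$ to $F_t$ is $\equiv0$. The transfers affect only the even pattern. Therefore,
$$F_t\equiv E_t+Yg_0(s)+(Y+\gamma)g_1(s),\qquad
g_\ell(s)=\sum_{i\in I_\ell,\ i\text{ even}}\tau_{ti}\Big[\frac1{t+s+\sigma_i}-\frac1{t+s+\sigma_{i-2}}\Big].\tag{5}$$

*Choosing the transfers.* Both $\pi_t$ and $E_t$ are affine in $p$. Substituting $p=Y-\bar P_t+\rho_t(t+s)$, we can write
$$\eta^{e+1}\pi_t(s/\eta,p/\eta)-E_t(s,p)=YA(s)+B(s).$$
By (4) and the degree bound on $\pi_t$, the first $d$ Taylor coefficients of $A$ and $B$ have absolute value at most $\eta\,m^{O(1)}$. Lemma 7 with $k=d$ gives transfers for which
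$$g_1\equiv B/\gamma,\qquad g_0\equiv A-B/\gamma.$$
Since $\gamma=m^{-K_0}$, these transfers have absolute value at most $\eta\,m^{O(1)}$. They satisfy the promised bound whenever $\eta\le m^{-K_1}$ for a large constant $K_1$.

By (5), we now have $F_t\equiv\eta^{e+1}\pi_t(s/\eta,p/\eta)$ for every $p$. For $|s|,|p|\le\eta\le1/4$, all denominators in $F_t$ are at least $1/2$, so its $d$th derivative in $s$ has absolute value at most $m^{O(1)}$. The $d$th derivative of the polynomial is zero. Taylor's theorem gives
$$\big|F_t(s,p)-\eta^{e+1}\pi_t(s/\eta,p/\eta)\big|\le m^{O(1)}\eta^d.$$
Start from $x(0)$ and switch the blocks with $y_t=1$ in increasing order of $t$. Adding the changes, we obtain
$$\big|\mathrm{Rev}(x(y))-\mathrm{Rev}(x(0))-\eta^{e+1}G(y)\big|\le m^{O(1)}\eta^d.\tag{6}$$

*Choosing the accuracy.* Set $1/\eta=m^{K_1}\lceil Q^{1/(d-e-1)}\rceil$, increasing $K_1$ so that the right side of (6) is at most $\eta^{e+1}/(4Q)$. Set $\epsilon=\eta^{e+1}/(Qm^{K_2})$, with a constant $K_2$ large enough that
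$$\epsilon\,(Z+\kappa)<\min\{\kappa,\ \eta^{e+1}/(2Q)\}.$$
Our choice of $d$ gives the stated bounds on $1/\epsilon$. Since $x(0)$ is feasible, (3) shows that $|z^*-Z|\le\kappa$ and that every $\epsilon$-optimal assortment has the form $x(y)$. For this $y$, (6) yields
$$\eta^{e+1}(G^*-G(y))\le\epsilon z^*+\frac{\eta^{e+1}}{2Q}<\frac{\eta^{e+1}}Q,$$
which proves (a).

The data of block $t$ depend on no item other than item $t$. Transfers preserve the total mass, so this remains true after normalization. Together with $|z^*-Z|\le\kappa$ and $Z\ge1/2$, this proves (b). Finally, the construction only computes Taylor coefficients of fixed order and solves rational linear systems of fixed size, so it takes polynomial time. $\square$

## 5 Lower Bounds

We derive Theorems 2 and 3 through one intermediate problem.

**Balanced Path.** We are given a positive integer $N$ and a multigraph with $m\ge2$ arcs on nodes $0,\ldots,h$, where $h\le m$. Arc $t$ goes from $i_t$ to $j_t>i_t$. The arcs are sorted by $i_t$, and arc $m$ is the only one entering $h$. Arc $t$ carries a vector $w_t\in\mathbb Z^2$ with $\|w_t\|_\infty\le mN$ and an integer $c_t\in[0,N^2]$. A path from $0$ to $h$ is *balanced* if its vectors sum to zero and its integers sum to $N^2$.

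The three sums together range over about $N^4$ values. In the next lemma, we show that an accuracy of about $N^{-2}$ suffices to test all three.

**Lemma 8** *Fix $\alpha>0$. Given a balanced path problem, we can construct in polynomial time a running sum problem of constant degree, with one item per arc, and an integer $Q$ with $N^2\le Q\le m^{O(1)}N^{2+\alpha}$. If a balanced path exists, then every feasible $y$ with $G(y)>G^*-1/Q$ is the indicator vector of one. The capacity is $N^2$ and item $t$ consumes space $c_t$. The number $Q$ depends only on $m$ and $N$, and item $t$ depends only on $m$, $N$, $t$ and arc $t$.*

*Proof.* Choose an even $e\ge4$ with $4/(e-2)\le\alpha$, and set
$$\chi=\frac1{2m^2},\qquad H=\frac12\Big(\frac\chi2\Big)^e,\qquad\frac1\zeta=m^K\big\lceil N^{2/(e-2)}\big\rceil,\qquad Q=\frac{2m^4N^2}{\zeta^2}.$$
For a large constant integer $K$, we have $\zeta\le H/9$ and $m\zeta^e\le1/Q$, and $Q$ obeys the stated bounds. Put $\hat w_t=w_t/(m^2N)$ and $\hat c_t=c_t/(m^2N)^2$. Define
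$$a_t=(\chi(j_t-i_t),0)+\zeta\hat w_t,$$
$$\pi_t(s,p)=-(s-\chi i_t)^e+\Big[\zeta^2(\hat c_t-\|\hat w_t\|^2)-2\zeta\,\hat w_t\cdot(s-\chi i_t,\,p)\Big]+H\,\mathbf 1\{t=m\}.$$
Since $\|\hat w_t\|_\infty\le1/m$, we have $\sum_t\|a_t\|_\infty\le1/2+\zeta\le1$. The degree and coefficient bounds also hold.

The running sum before item $t$ is $(\chi k,0)+\zeta\sum_{l<t}y_l\hat w_l$, where $k=\sum_{l<t}y_l(j_l-i_l)$. Call a selected arc $t$ *in place* if $k=i_t$. All selected arcs are in place exactly when they form a path starting at node $0$. The first term of $\pi_t$ lies in $[-\zeta^e,0]$ for an arc in place. For any other selected arc, it is at most $-(\chi-\zeta)^e\le-2H$.

Suppose first that $y$ is not a path from $0$ to $h$. Then either $y_m=0$ or a selected arc is not in place. Each bracketed term is at most $\zeta/m+8\zeta/m$, so $G(y)\le9\zeta\le H$.

Suppose next that $y$ is a path from $0$ to $h$. The bracketed terms then sum to $\zeta^2\big(\sum_t\hat c_ty_t-\|\sum_t\hat w_ty_t\|^2\big)$. Hence,
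$$-\frac1Q\le G(y)-H-\frac2Q\Big(\sum_tc_ty_t-\Big\|\sum_tw_ty_t\Big\|^2\Big)\le0.$$
For feasible $y$, the integer in parentheses equals $N^2$ if the path is balanced and is at most $N^2-1$ otherwise.

Thus a balanced path has value at least $H+(2N^2-1)/Q$, and every other feasible $y$ has value at most $H+(2N^2-2)/Q$. $\square$

Combining Lemma 8 with Proposition 5, for any fixed $\alpha>0$ we obtain an instance of (1) with $O(m)$ products and
$$N^2\le1/\epsilon\le m^{O(1)}N^{2+\alpha},\tag{7}$$
in which every $\epsilon$-optimal assortment reveals a balanced path whenever one exists. The last ingredient is the following lemma, which we prove in Appendix C.

**Lemma 9** *If Exact Path is solvable in time $L^{O(1)}T^{1-\delta}$ for some $\delta\in(0,1)$, then Branching Program Satisfiability is solvable in time $L^{O(1)}2^{(1-\delta/2)\nu}$.*

*Proof of Theorem 2.* Take an instance of Exact Path. Delete arcs of weight above $T$, and then delete nodes that lie on no source–sink path. We may assume that a path remains. Append an arc from the sink to a new sink, number the nodes in topological order, and let $m$ be the number of arcs.

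Set $N=\lceil(T+1)^{1/4}\rceil$ under the capacitated assumption and $N=\lceil(T+1)^{1/2}\rceil$ under the uncapacitated one. Write the weight of each original arc as $w_{t1}+Nw_{t2}+N^2c_t$ with $0\le w_{t1},w_{t2}<N$. Then $0\le c_t<N^2$, and $c_t=0$ in the uncapacitated case.

A path in the original graph has weight $T$ exactly when its three digit sums $(b_1,b_2,b_3)$ satisfy $b_1+Nb_2+N^2b_3=T$. Since $0\le b_1,b_2<mN$, there are at most $m^2$ such nonnegative triples. Indeed, $b_1$ is determined modulo $N$, then $b_2$ is determined modulo $N$, and then $b_3$ is determined.

For each triple, give the appended arc the data $w_m=-(b_1,b_2)$ and $c_m=N^2-b_3$. Balanced paths correspond exactly to paths with these digit sums. In the uncapacitated case, $\sum_tc_t=N^2$, so the capacity is redundant. We run the assumed algorithm on the resulting assortment instance and check whether its output gives a balanced path.

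Each assortment instance has length polynomial in $m$ and $\log T$. By (7), the total running time is
$$L^{O(1)}T^{(1+\alpha/2)(1-\delta/2)}\qquad\text{or}\qquad L^{O(1)}T^{(1+\alpha/2)(1-\delta)}$$
in the capacitated and uncapacitated cases, respectively. For small $\alpha$, both exponents are below one. Lemma 9 completes the proof. $\square$

*Proof of Theorem 3.* Let $N=2^k$. Take a chain of $4k$ links, one for each binary digit of a triple $(b_1,b_2,b_3)$ with $0\le b_1,b_2<N$ and $0\le b_3<N^2$. Each link has two parallel arcs. One carries zero, and the other carries the value of its digit in the corresponding coordinate of $(w_{t1},w_{t2},c_t)$. Every triple is then the sum along exactly one path through the chain.

For each of the $N^4$ triples, append a last arc with $w_m=-(b_1,b_2)$ and $c_m=N^2-b_3$. The resulting problems have $m=8k+1$ arcs and differ only in the last arc. Each has a unique balanced path, and no two of these paths agree on the chain.

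Apply Lemma 8 and Proposition 5, and let $j$ be the last product of block $m-1$. Property (a) follows from Proposition 5(b). The first $j$ decisions of an $\epsilon$-optimal assortment determine the path through the chain, which gives property (b). By (7), we have $\epsilon\le4^{-k}$ and $n=O(k)=O(\log(1/\epsilon))$. Also, $\epsilon^{-(2-\delta)}\le N^4$ when $\alpha$ is small and $k$ is large.

For the uncapacitated family, omit the links for $b_3$ and set $b_3=0$. This gives $N^2$ instances, and $\epsilon^{-(1-\delta)}\le N^2$ when $\alpha$ is small and $k$ is large. $\square$

## 6 Conclusions and Future Research

Each exponent of $1/\epsilon$ in the scheme of Feldman and Topaloglu (2018) can be lowered by one. A further constant reduction is impossible for algorithms that keep lists of prefixes without looking ahead. For unrestricted algorithms, it would give an exponential speedup for Branching Program Satisfiability.

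Our lower bounds allow any polynomial dependence on $n$, so they do not determine the best power of $n$. Our construction also uses a growing number of customer types, and it remains open whether a fixed number of types permits smaller exponents.

## A Appendix: Proof of Lemma 6

Treat the final product as block $m+1$. Given an assortment, let $W_t$ be one plus the offered weight in the first $t$ blocks. Put $\theta_t=W_t/(t+1)$ for $0\le t\le m$ and $\theta_{m+1}=W_{m+1}/(m+1+V)$. In particular, $\theta_0=1$. By summation by parts, the numerator for the last type of block $k$ is
$$\sum_{t=1}^k\rho_t(W_t-W_{t-1})=\rho_kW_k-\sum_{t=0}^{k-1}\theta_t.$$
Let $\beta_k=1/(k(k+1))$ for $k\le m$ and $\beta_{m+1}=1/(m+1)$. The revenue is then a constant minus
$$\sum_{0\le t<k\le m+1}\beta_k\,\theta_t/\theta_k.$$

Define $\psi(u)=u-1-\ln u\ge0$, so that each ratio $u=\theta_t/\theta_k$ equals $1+\ln u+\psi(u)$. In the sum of the logarithmic terms, the coefficient of $\ln\theta_t$ for $1\le t\le m$ is
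$$\sum_{k>t}\beta_k-t\beta_t=\frac1{t+1}-\frac1{t+1}=0.$$
The coefficient of $\ln\theta_{m+1}$ is $-1$. Therefore, for a constant $Z$,
$$\mathrm{Rev}(x)=Z+\ln\theta_{m+1}-\sum_{0\le t<k\le m+1}\beta_k\,\psi(\theta_t/\theta_k).\tag{8}$$
Under $x(y)$, all $\theta_t$ equal one and the revenue is $Z$. The last type of the first block alone contributes $1/2$, so $Z\ge1/2$.

Consider any other assortment. If each of the first $m$ blocks has offered weight one, then the final product is missing. In this case $\theta_{m+1}\le1/2$, and (8) gives a revenue of at most $Z-\ln2\le Z-3\kappa$.

Otherwise, let $k\le m$ be the first block whose offered weight $w$ differs from one. Then $1/\theta_k=(k+1)/(k+w)$ is at most two and differs from one by at least $1/(D(m+2))$. Since $\psi''\ge1/4$ on $(0,2]$, we have $\psi(u)\ge(u-1)^2/8$ there. Thus,
$$\beta_k\,\psi(\theta_0/\theta_k)\ge\frac1{8D^2(m+2)^4}=4\kappa.$$
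Also, $W_{m+1}\le1+2m+V$, so $\ln\theta_{m+1}\le m/V=\kappa$. By (8), the revenue is at most $Z-3\kappa$. $\square$

## B Appendix: Proof of Lemma 7

The coefficient of $s^l$ in $\phi_i$ is
$$(-1)^l\big(b_i^{-l-1}-b_{i-1}^{-l-1}\big)=(-1)^{l+1}(l+1)\int_{1/b_i}^{1/b_{i-1}}u^l\,du.$$
Suppose that $\mu\in\mathbb R^k$ is nonzero and that the first $k'$ Taylor coefficients of $\sum_i\mu_i\phi_i$ vanish. Then the step function equal to $\mu_i$ on $(1/b_i,1/b_{i-1})$ is orthogonal to all polynomials of degree below $k'$.

The nonzero entries of $\mu$ must change sign at least $k'$ times. Otherwise, placing one simple root at an interval endpoint for each sign change gives a polynomial of degree below $k'$ that has the sign of the step function wherever the latter is nonzero. Their product would have a positive integral.

A vector with $k$ entries has at most $k-1$ sign changes, so $k'=k$ is impossible and the matrix is invertible. The last column of the inverse satisfies the supposition with $k'=k-1$. Hence its entries are nonzero and alternate in sign. $\square$

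## C Appendix: Proof of Lemma 9

Let the assumed algorithm run in time $O(L^cT^{1-\delta})$. Fix an integer $K$ with $(c+2)/K\le\delta/2$. Given a branching program, delete the nodes that lie on no source–sink path. We may assume that a path remains. Number the nodes $0,\ldots,h$ in topological order.

Add fewer than $K^2$ dummy variables so that $K^2$ divides $\nu$, and split the variables into $K$ equal groups. With $B=2^{\nu/K^2}$, identify an assignment to one group with a vector $a\in\{0,\ldots,B-1\}^K$. Define
$$\Phi(a)=(a,\|a\|^2),\qquad\bar\Phi=(B,\ldots,B,KB^2).$$

We first build a graph whose weights are vectors with $K$ slots, each in $\mathbb Z^{K+1}$. Replace each arc $(i,j)$ by $K$ bundles of parallel arcs in series. Bundle $k$ has an arc for every assignment $a$ to group $k$ that does not falsify the literal on the original arc. This arc has weight $(j-i)\Phi(a)$ in slot $k$ and zero elsewhere. After the sink, append $K$ more bundles. The $k$th has, for every $a$, an arc of weight $h(\bar\Phi-\Phi(a))$ in slot $k$. The target is $h\bar\Phi$ in every slot.

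Along any source–sink path of the program, the numbers $(j-i)/h$ are positive and sum to one. Thus a path in the new graph meets the target in slot $k$ exactly when its last choice of $\Phi(a)$ for group $k$ is the corresponding weighted average of its earlier choices. By strict convexity of $\|a\|^2$, this happens exactly when all of these choices coincide. Hence the target is attainable if and only if the program is satisfiable.

All weights are nonnegative, and no coordinate of a path total exceeds twice its target. We can therefore encode the vectors as integers without carries, using three times the target of each coordinate as its radix. The resulting Exact Path instance has target
$$T\le(3hB)^{K^2}(3hKB^2)^K\le L^{O(1)}2^{(1+2/K)\nu}$$
and input length at most $L^{O(1)}2^{\nu/K}$, where $L$ is the length of the program. Constructing and solving it takes time at most
$$L^{O(1)}\,2^{(c/K+(1-\delta)(1+2/K))\nu}\le L^{O(1)}\,2^{(1-\delta/2)\nu}.\qquad\square$$
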